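# Passivity, Reciprocity, and the Complexity of Coupled Convex Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled convex programs and compositions of subdifferentials give rise to inclusions $0\in\partial f_i(x_i)+F_i(x)$. We determine the couplings $F$ for which they can be solved efficiently by proximal evaluations. In our model, $F$ is any fixed $C^2$ map on a product of convex bodies and acts samplewise on signals with $d$ samples. The $f_i$ range over all closed convex functions of these bounded signals.

Exactly three regimes occur. If every strongly connected part of $F$ is monotone after weighting the players, up to an arbitrarily small shift, then $O(d\log(1/\varepsilon))$ evaluations give residual $\varepsilon$. If some parts fail this test, but each of those has a mixed potential that is concave in its maximizing players, then a dimension-free polynomial in $1/\varepsilon$ suffices, and a power of $1/\varepsilon$ is necessary. For every other coupling, randomized algorithms need $2^{d^{c}}$ evaluations at inverse-polynomial accuracy.

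For $0\in Hx+\partial g(\partial f(x))-b$ in this model, the lift-monotonicity condition of Qu, Wu, and Chaffey is therefore necessary for tractability, except when $H$ is a negative multiple of the identity plus a constant. For longer compositions with scalar feedback, the exact threshold is the secant condition.

## 1. Introduction

Operator splitting solves an interconnection of convex programs by calling the proximal map of each program separately. Its standard guarantees come from one of two properties of the coupling. Monotonicity controls the distance to a solution, while integrability supplies a potential that can be decreased. This paper asks whether any other property can take their place.

We consider the equilibrium problem

$$
0\in\partial f_i(x_i)+F_i(x),\qquad i=1,\dots,n, \tag{1.1}
$$

where $f_i$ is the private convex cost of player $i$ and $F$ is a known coupling. Qu, Wu, and Chaffey [20] reach the two-player case by lifting the composition

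$$
0\in Hx+\partial g(\partial f(x))-b . \tag{1.2}
$$

They identify $H=\gamma I$ and $H=-\gamma I$, with $\gamma>0$, as its saddle and potential cases. When $g$ and $f$ have strong convexity moduli $\mu_A,\mu_B\ge0$, they show that the lift is monotone in a weighted metric if

$$
\operatorname{Lip}(H-tI)^2\le4t\mu_A\mu_B \tag{1.3}
$$

for some $t>0$. Their triangular iteration converges under a small-gain condition. They close by proposing a systematic study of the geometries behind such methods and of the role of reciprocity.

We settle the underlying algorithmic question for subdifferential factors with bounded domains and $C^2$ samplewise couplings. The lower bounds apply to every algorithm that accesses the costs by proximal queries, whatever kernel, metric, or memory it uses.

### 1.1. Relation to existing tractability and hardness results

The tractable structures are classical. They are Rosen's weighted monotonicity [21], weighted potentials [18], and nonconvex–concave saddle functions [17, 19]. The last two are instances of the mixed potential of a reciprocal circuit [7]. Our upper bounds assemble standard methods for these classes. Semimonotone splitting gives further sufficient conditions by placing quadratic constraints on the individual operators [1].

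Exponential query bounds are known for Brouwer fixed points [13, 3]. Hardness is also known for general games [10], for networks mixing zero-sum and coordination edges [9], and for jointly constrained min–max problems [11]. Bernasconi and Castiglioni proved hardness of min–max problems with product constraints [5], and an exponential query bound followed in [6].

In those results the reduction designs the interaction between the players. Here the interaction is prescribed, and only convex private costs may be chosen. We prove that *each individual coupling* outside the classical structures and their cascades is hard. The statement thus has the form of Schaefer's classification of satisfiability problems [22]. We know of no earlier classification of this kind for (1.1).

### 1.2. Hardness mechanism and consequences

The proof builds two circuit elements from an arbitrary coupling. Failure of weighted monotonicity produces a *negative resistor*, which cancels the curvature of a convex cost and lets its owner simulate a nonconvex one. Failure of reciprocity, or negative resistors on both sides of a mixed potential, produces a *gyrator*, which couples two such variables antisymmetrically. Together these elements simulate a bilinearly coupled nonconvex–nonconcave saddle problem. The couplings for which this construction is unavailable are exactly the tractable ones.

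### 1.3. Contributions and organization

Within the model of Section 2, we obtain three results.

1. We classify all $C^2$ couplings into three complexity regimes by conditions on their Jacobians (Theorem 2.2).
2. We show that (1.3), together with the potential case, is the exact boundary of tractability for (1.2) (Corollary 6.1).
3. We find the exact boundary for compositions of three or more subdifferentials with scalar feedback (Corollary 6.3).

Section 2 states the classification and Section 3 gives the algorithms. Section 4 constructs the two circuit elements, and Section 5 derives the lower bounds. Section 6 treats compositions. Appendix A proves the version of min–max hardness that we need.

## 2. Problem class and classification

### 2.1. The samplewise model

Let $\Omega_i\subset\mathbb R^{k_i}$ be compact and convex with nonempty interior, and put $\Omega=\prod_{i=1}^n\Omega_i\subset\mathbb R^k$. Fix a map $F=(F_1,\dots,F_n)$ of class $C^2$ near $\Omega$, where $F_i$ takes values in $\mathbb R^{k_i}$.

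A signal is a tuple $x=(x^1,\dots,x^d)\in\Omega^d$. Player $i$ controls $x_i=(x_i^1,\dots,x_i^d)$, and

$$
Fx=(F(x^1),\dots,F(x^d)),\qquad \langle x,y\rangle=\frac1d\sum_{j=1}^d x^j\cdot y^j .
$$

This describes a static device law on a time grid, or one game played in $d$ markets. It includes the rotation couplings of [20, §4.2].

An *instance* consists of proper closed convex functions $f_i$ with $\operatorname{dom}f_i\subset\Omega_i^d$. These functions may couple different samples. Write $f(x)=\sum_if_i(x_i)$. Brouwer's theorem, applied to $x\mapsto\operatorname{prox}_f(x-Fx)$, shows that (1.1) has a solution. An *$\varepsilon$-solution* is a point whose residual satisfies

$$
\operatorname{dist}(0,\partial f(x)+Fx)\le\varepsilon .
$$

A query specifies $i$, a step $\lambda>0$, and a point $u$, and returns $\operatorname{prox}_{\lambda f_i}(u)$ exactly. Let $\mathcal N_F(d,\varepsilon)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution of every instance with probability at least $2/3$. Other computation is free. Constants $c,C>0$ depend only on $F$ and $\Omega$ and may change between occurrences.

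### 2.2. Passive and reciprocal components

Draw an arc $i\to j$ when $\partial F_i/\partial x_j$ is not identically zero on $\Omega$. A *component* is a strongly connected component $\mathcal C$ of this graph. Its Jacobian family is

$$
\mathcal J=\bigl\{(\partial F_i/\partial x_j(p))_{i,j\in\mathcal C}:p\in\Omega\bigr\}.
$$

A *weight* is a matrix $W=\operatorname{diag}(w_iI_{k_i})_{i\in\mathcal C}$ with all $w_i\ne0$. A matrix is monotone if its symmetric part is positive semidefinite.

**Definition 2.1 (Component types).** A component is

- *weakly passive* if, for each $\eta>0$, one positive weight makes $W(J+\eta I)$ monotone for all $J\in\mathcal J$;
- *reciprocal* if one weight makes $WJ$ symmetric for all $J\in\mathcal J$;
- *one-sided reciprocal* if that weight can be chosen so that the principal submatrix of every $WJ$ on $\{i:w_i<0\}$ is negative semidefinite.

Reciprocity means that $w_iF_i=\nabla_i\Phi$ on the component for a mixed potential $\Phi$. Players with positive weight minimize it, and the others maximize it. The one-sided condition asks for joint concavity in the maximizing players. It is vacuous when there are none.

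**Theorem 2.2 (Classification of couplings).** *In the model of Section 2.1, exactly one of the following cases holds. Throughout, $0<\varepsilon\le1/2$.*

*(i) Every component is weakly passive. Then*

$$
\mathcal N_F(d,\varepsilon)\le C\min\{\varepsilon^{-C},\ d\log(1/\varepsilon)\}.
$$

*(ii) Every component is weakly passive or one-sided reciprocal, and some component is not weakly passive. Then $\mathcal N_F(d,\varepsilon)\le C\varepsilon^{-C}$ for all $d$. For some fixed $d_0$ and all sufficiently small $\varepsilon$,*

$$
\mathcal N_F(d_0,\varepsilon)\ge\varepsilon^{-1/5}.
$$

*(iii) Some component is neither weakly passive nor one-sided reciprocal. Then, for all sufficiently large $d$,*

$$
\mathcal N_F(d,d^{-C})\ge2^{d^{c}}.
$$

*The upper bounds are attained deterministically and also bound the number of evaluations of $F$ on signals.*

## 3. Splitting methods for the tractable couplings

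Order the components so that each depends only on itself and earlier ones. Solve them in this order, freezing each output. Later outputs do not change earlier residuals, so it suffices to solve each component to accuracy $\varepsilon/\sqrt n$.

In this section $F$, $f$, and $\Omega$ refer to a single component with its predecessors frozen. The Jacobian of $F$ on signals is then a direct sum of members of $\mathcal J$. Fix $L\ge1$ with $\|J\|\le L$ on $\mathcal J$.

### 3.1. Weakly passive components

**Lemma 3.1 (Polynomial weights).** *For a weakly passive component and $0<\eta\le1$, there is a weight with $1\le w_i\le(L/\eta)^{2(n-1)}$ such that $W(J+n\eta I)$ is monotone for all $J\in\mathcal J$.*

*Proof.* Start with a weight for the shift $\eta$, sorted in decreasing order. Then $\widetilde J+\eta I$ is monotone, where $\widetilde J=W^{1/2}JW^{-1/2}$.

Suppose that $w_j/w_{j+1}>(L/\eta)^2$. Multiply $w_1,\dots,w_j$ by $\theta^2<1$ to obtain equality. In the corresponding block partition, $\widetilde J$ becomes

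$$
\theta\widetilde J+(1-\theta)\begin{pmatrix}\widetilde J_{11}&0\\0&\widetilde J_{22}\end{pmatrix}
+(1-\theta^2)\begin{pmatrix}0&0\\ \theta^{-1}\widetilde J_{21}&0\end{pmatrix}.
$$

The sum of the first two terms is monotone under the same shift as $\widetilde J$. The new weight ratio gives $\|\theta^{-1}\widetilde J_{21}\|\le\eta$, so the required shift increases by at most $\eta$. Treat each of the at most $n-1$ consecutive ratios in this way, and normalize the least weight to one. ∎

**Proposition 3.2 (Passive complexity).** *A weakly passive component can be solved with $C\min\{\varepsilon^{-C},d\log(1/\varepsilon)\}$ evaluations.*

*Proof.* Use the inner product weighted by the $W$ of Lemma 3.1. In it, $F_\eta=F+(n+1)\eta I$ is $\eta$-strongly monotone and $L'$-Lipschitz, with $L'\le C\eta^{-C}$. The maps $\operatorname{prox}_{\lambda f}$ and $\Pi=\operatorname{proj}_{\Omega^d}$ act player by player, so they remain nonexpansive. For $\lambda=\eta/L'^2$, the map

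$$
Tx=\operatorname{prox}_{\lambda f}(x-\lambda F_\eta x)
$$

is a contraction of $\Omega^d$ with factor $(1-\eta^2/L'^2)^{1/2}$.

The residual at $Tx$ is at most $(\lambda^{-1}+L)\|x-Tx\|+C\eta$. Take $\eta$ to be a small multiple of $\varepsilon$. It then suffices to achieve $\|x-Tx\|_W\le\delta$, where $\delta=\varepsilon^C/C$. Picard iteration does so in $C\varepsilon^{-C}$ steps.

For the second bound we use cutting planes, as in [14]. Let $x^\star$ be the fixed point and put $r(x)=x-T\Pi x$. Nonexpansiveness gives

$$
\langle r(x),x-x^\star\rangle_W\ge\tfrac12\|r(x)\|_W^2 .
$$

If $\|r(x)\|_W>\delta$, the half-space $\{y:\langle r(x),x-y\rangle_W\ge0\}$ therefore contains the ball of radius $\delta/2$ about $x^\star$.

Start from a ball of radius $C\eta^{-C}$ containing the unit neighborhood of $\Omega^d$, and cut repeatedly at the centroid. Each cut retains at most a fraction $1-1/e$ of the volume [12]. Thus $\|r(x)\|_W\le\delta$ occurs within $Cd\log(1/\varepsilon)$ cuts, and then $\|\Pi x-T\Pi x\|_W\le\delta$. ∎

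### 3.2. One-sided reciprocal components

We regularize the concave side, following the approach of [19].

**Proposition 3.3 (Reciprocal complexity).** *A one-sided reciprocal component can be solved with $C\varepsilon^{-4}\log(1/\varepsilon)$ evaluations.*

*Proof.* Weight both the inner product and the costs by $|w_i|$. This leaves the subdifferentials and proximal maps unchanged. Let $x$ and $y$ collect the positive and negative players, with total costs $f_+$ and $f_-$. Then $F=(\nabla_x\Phi,-\nabla_y\Phi)$, where $\Phi$ is concave in $y$. Enlarge $L$ to bound the Lipschitz constant of $F$ in this metric.

For $0<\eta\le1/2$, put

$$
h(x)=\max_y\{\Phi(x,y)-f_-(y)-\tfrac\eta2\|y\|^2\}.
$$

The maximizer $y(x)$ is $L/\eta$-Lipschitz. Hence $\nabla h(x)=\nabla_x\Phi(x,y(x))$ is bounded by $C$ and has Lipschitz constant $L_\eta=L+L^2/\eta$.

Given $x$, run proximal gradient on the regularized inner problem. After $C\eta^{-1}\log(1/\eta)$ steps it gives $\widehat y$ with inner residual at most $\eta^2/L$. Strong concavity then yields $\|\nabla_x\Phi(x,\widehat y)-\nabla h(x)\|\le\eta$. Set

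$$
x^+=\operatorname{prox}_{f_+/L_\eta}\bigl(x-L_\eta^{-1}\nabla_x\Phi(x,\widehat y)\bigr),\qquad \Delta=\|x^+-x\| .
$$

The subgradient inequality and the descent lemma give

$$
(f_++h)(x^+)\le(f_++h)(x)-\tfrac12L_\eta\Delta^2+\eta\Delta .
$$

While $L_\eta\Delta\ge4\eta$, each step decreases the objective by at least $4\eta^2/L_\eta$.

Start at $\operatorname{prox}_{f_+}(0)$. Since the domain and $\nabla h$ are bounded, the initial gap is at most $C$. Thus $L_\eta\Delta<4\eta$ occurs within $C\eta^{-3}$ steps. At that step both rows of (1.1) have residual at most $C\eta$ at $(x^+,\widehat y)$. Take $\eta$ to be a small multiple of $\varepsilon$. ∎

These two propositions prove all the upper bounds in Theorem 2.2.

## 4. Negative resistors and gyrators

Fix a component. From here on, norms and inner products are Euclidean unless stated otherwise. A *linearization* is a finite direct sum $M=J_1\oplus\dots\oplus J_r$ of its Jacobians at interior points of $\Omega$. It acts on signals with $r$ samples. We write $M_{ij}$ for its blocks by player.

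### 4.1. Cancelling convexity

Call $v\ne0$ *active* for $M$ if $\langle v_i,(Mv)_i\rangle<0$ whenever $v_i\ne0$. Its *support* is $\{i:v_i\ne0\}$. Part (a) below is a version of the alternative theorem for diagonal stability [4].

**Lemma 4.1 (Active vectors).**

*(a) A component fails to be weakly passive if and only if some linearization has an active vector.*

*(b) Suppose that the component is reciprocal with weight $W$, but is not one-sided reciprocal. Then each of $\{i:w_i>0\}$ and $\{i:w_i<0\}$ contains the support of an active vector.*

*Proof.* (a) An active vector for $M$ remains active for $M+\eta I$ when $\eta$ is small. This rules out every positive weight.

Conversely, suppose that no positive weight works for some $\eta>0$. Consider the compact convex set

$$
\mathcal K=\operatorname{conv}\bigl\{(\langle v_i,((J+\eta I)v)_i\rangle)_i:J\in\mathcal J,\ \|v\|=1\bigr\}.
$$

If $\mathcal K$ missed the nonpositive orthant, separation would give $w\ge0$ with $\min_{\kappa\in\mathcal K}w\cdot\kappa>0$. A small perturbation of $w$ would then be a valid positive weight.

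Hence some convex combination, with data $(\lambda_j,J_j,v^j)$, is nonpositive. For $M=\bigoplus_jJ_j$ and $v=(\sqrt{\lambda_j}\,v^j)_j$, we obtain $\langle v_i,(Mv)_i\rangle\le-\eta\|v_i\|^2$ for all $i$. Moving the base points slightly into the interior preserves activity.

(b) The restriction of each $J$ to either sign class is self-adjoint in the $|W|$-inner product. Neither $W$ nor $-W$ satisfies the one-sided condition. So on each class some such restriction, at an interior point, has a negative eigenvalue. Its eigenvector, extended by zero, is active. ∎

Given an active vector, choose an active $v$ for the same $M$ whose support $S$ is minimal within the given support. For $i,j\in S$, define

$$
G_{ij}=\langle v_i,M_{ij}v_j\rangle,\qquad q_i=-(G\mathbf 1)_i>0,\qquad \Gamma=G+\operatorname{diag}(q).
$$

Then $\Gamma\mathbf 1=0$. We call these data, with a chosen *terminal* $\alpha\in S$, a *negative resistor*. Let $N(\xi)$ denote the normal cone at $\xi$ to the cube $[-1,1]^S$, and use the same notation for other cubes.

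**Lemma 4.2 (Cancellation at the terminal).** *If $\xi\in[-1,1]^S$, $\nu\in N(\xi)$, and $|(\Gamma\xi)_i+\nu_i|\le\delta$ for all $i\ne\alpha$, then $\|\Gamma\xi\|\le C\delta$.*

*Proof.* Suppose that $z\ne0$, $z_\alpha=0$, and $z_i(\Gamma z)_i\le0$ for all $i$. Then $z_i(Gz)_i\le-q_iz_i^2$, so $(z_iv_i)_i$ is active with smaller support. This is impossible. By compactness,

$$
\max_i z_i(\Gamma z)_i\ge c\|z\|^2\qquad\text{whenever }z_\alpha=0 .
$$

Apply this to $z=\xi-\xi_\alpha\mathbf 1$. We have $\Gamma z=\Gamma\xi$, and $z_i\nu_i\ge0$ because $\xi_\alpha\in[-1,1]$. Thus $z_i(\Gamma z)_i\le\delta|z_i|$ for every $i$, which gives $\|z\|\le\delta/c$. ∎

The owner of the terminal can therefore carry the strongly convex cost $q_\alpha\xi_\alpha^2/2$ while the coupling cancels its force.

### 4.2. Antisymmetric transfer

The next proof uses the cycle criterion for symmetrizability, familiar from reversible Markov chains [15].

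**Lemma 4.3 (Gyrator).** *Suppose that the component is neither weakly passive nor one-sided reciprocal. Then there exist*

- *two negative resistors, with terminals $\alpha$ and $\beta$;*
- *a linearization $M_0$ and a symmetric $Q\succ0$, block diagonal by player, such that $Q+M_0$ is strongly monotone;*
- *vectors $u_1,u_2$ supported on the players $\alpha,\beta$, respectively;*
- *a number $\bar z$, equal to zero if $\alpha\ne\beta$;*

*such that the transfers $z_{ab}=\langle u_a,(Q+M_0)^{-1}u_b\rangle$ satisfy $z_{12}<\bar z<z_{21}$.*

*Proof.* A *labelled arc* from $i$ to $j$ is a triple $(J,a,b)$, where $J$ is an interior Jacobian, $a$ is a coordinate of player $i$, $b$ is a coordinate of player $j$, and $J_{ab}\ne0$. Loops are allowed. For a walk $(J_j,a_j,b_j)_{j=1}^{\ell}$ from $\alpha$ to $\beta$, put

$$
\pi_+=\prod_j(J_j)_{a_jb_j}\ne0,\qquad \pi_-=\prod_j(J_j)_{b_ja_j}.
$$

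We first show that, for any real $\theta$,

$$
\pi_+\ne\theta\pi_-\quad\Longrightarrow\quad z_{12}\ne\theta z_{21}\ \text{ for some admissible }M_0,Q,u_1,u_2. \tag{4.1}
$$

Use samples $0,\dots,\ell+1$ and let $M_0=\bigoplus_jJ_j$, with arbitrary interior Jacobians in the two end samples. Let $e_a^j$ be coordinate vector $a$ in sample $j$. Put $b_0=a_1$ and $a_{\ell+1}=b_\ell$, and define

$$
u_1=e^0_{b_0},\qquad u_2=e^{\ell+1}_{a_{\ell+1}},\qquad
P=\sum_{j=0}^{\ell}\Bigl(e^j_{b_j}(e^{j+1}_{a_{j+1}})^{\mathsf T}+e^{j+1}_{a_{j+1}}(e^j_{b_j})^{\mathsf T}\Bigr).
$$

The matrix $P$ is symmetric and block diagonal by player. It changes the sample index by one, whereas $M_0$ preserves that index. Only one path can therefore contribute to each of the following entries:

$$
\langle u_1,P(M_0P)^\ell u_2\rangle=\pi_+,\qquad \langle u_2,P(M_0P)^\ell u_1\rangle=\pi_- .
$$

The first entry minus $\theta$ times the second is a nonzero polynomial on the symmetric block-diagonal matrices. It is thus nonzero at some positive definite $P$. For that $P$, take $Q=(\tau P)^{-1}$. When $\tau>0$ is small, $Q+M_0$ is strongly monotone and

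$$
(Q+M_0)^{-1}=\sum_{j\ge0}(-1)^j\tau^{j+1}P(M_0P)^j .
$$

Hence $z_{12}-\theta z_{21}$ is a nonzero power series in $\tau$. This proves (4.1).

*Nonreciprocal case.* Use the same negative resistor twice, as supplied by Lemma 4.1(a), so that $\beta=\alpha$. Suppose that every closed walk from $\alpha$ has $\pi_+=\pi_-$. By strong connectivity, $J_{ba}\ne0$ on every labelled arc.

Define $w_i=\pi_+/\pi_-$ along a walk from $\alpha$ to $i$. Appending a fixed return walk shows that this is independent of the walk. Then $w_iJ_{ab}=w_jJ_{ba}$ on every labelled arc from $i$ to $j$. All matrices $WJ$ are therefore symmetric, a contradiction.

Some closed walk thus satisfies the hypothesis of (4.1) with $\theta=1$. Take $\bar z=(z_{12}+z_{21})/2$.

*Reciprocal case.* Lemma 4.1(b) gives negative resistors whose terminals have $w_\alpha>0>w_\beta$. Apply (4.1) with $\theta=0$ to any walk from $\alpha$ to $\beta$, obtaining $z_{12}\ne0$. Since $W(Q+M_0)$ is symmetric, $z_{12}/w_\beta=z_{21}/w_\alpha$. The two transfers have opposite signs, and we take $\bar z=0$.

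In both cases $\bar z$ lies strictly between the transfers. Replacing $(u_2,\bar z)$ by $(-u_2,-\bar z)$ if necessary gives the stated order. ∎

## 5. Lower bounds

### 5.1. Realization by convex costs

A *network* consists of copies of the fixed blocks from Section 4, placed on disjoint groups of samples. A resistor has coordinates $(\xi_i)_{i\in S}$ and matrix $G$. A gyrator has the coordinates of $M_0$ and matrix $M_0$. Each coordinate belongs to one player and ranges over $[-1,1]$. Let $z$ collect the coordinates, and let $\bar M$ be the direct sum of the matrices.

An exact proximal answer could contain more information than any approximation to it. We account for this with a stronger oracle. A *local query of radius $r$* reveals a function on the whole ball of radius $r$ about a chosen point.

**Lemma 5.1 (Realization).** *Consider a network on at most $d$ samples, with cost $\bar f=f_0+\varphi$ on its cube. Assume that $f_0$ is a known $\mu$-strongly convex quadratic, separable by player. Assume that $\varphi$ depends on one player's coordinates and has a $\mu/2$-Lipschitz gradient. For $0<\varepsilon\le c$, there is an instance with $d$ samples such that:*

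*(a) every $\varepsilon$-solution determines a point $z$ with*

$$
\operatorname{dist}\bigl(0,\nabla\bar f(z)+\bar Mz+N(z)\bigr)\le C\sqrt{d\varepsilon};
$$

*(b) for $0<r\le1$, each proximal query can be answered exactly with $O(\log(2d/r))$ local queries of radius $r$ to $\varphi$.*

*Proof.* Let $p\in\Omega^d$ list the base points of the blocks, padded with arbitrary points. Let $V$ send each resistor coordinate $\xi_i$ to $\xi_iv_i$ in its group of samples, and embed the gyrator coordinates identically. This map is injective and respects ownership. Moreover, $\|V\|\le C$ and $V^{\mathsf T}DF(p)V=\bar M$.

Put $\kappa=\sqrt\varepsilon$. For $z$ in the cube, define

$$
f(p+\kappa Vz)=d^{-1}\bigl(\kappa^2\bar f(z)-\kappa\,Fp\cdot Vz\bigr),
$$

and set $f=+\infty$ elsewhere. This function is closed, convex, and separable by player. Its domain lies in $\Omega^d$ for small $\kappa$, because the blocks use finitely many fixed interior points. Players outside the component are frozen at $p$.

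Let $x=p+\kappa Vz$ be an $\varepsilon$-solution. It has a subgradient $g$, for the signal inner product, such that $g+Fx$ has Euclidean norm at most $\sqrt d\,\varepsilon$. The subgradient inequality gives

$$
\kappa^{-1}V^{\mathsf T}(g+Fp)\in\nabla\bar f(z)+N(z).
$$

Also $\|Fx-Fp-\kappa DF(p)Vz\|\le C\sqrt d\,\kappa^2$. The residual in (a) is therefore at most $C\sqrt d\,(\varepsilon/\kappa+\kappa)$.

For (b), only the owner of $\varphi$ has an unknown cost. A query to this player minimizes $q+\varphi$ over a cube, where $q$ is a known $\mu$-strongly convex quadratic. The minimizer is the fixed point of

$$
z\longmapsto\operatorname*{argmin}_{z'\text{ in the cube}}\{q(z')+\nabla\varphi(z)\cdot z'\},
$$

which is a contraction with factor $1/2$. After $O(\log(2d/r))$ iterations we are within $r/2$ of the minimizer. One more local query reveals the objective on a ball containing it, and so determines it exactly. ∎

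### 5.2. The polynomial regime

We use the following theorem of Vavasis [23], extended to randomized algorithms by Bubeck and Mikulincer [8]. Consider functions $\phi$ on $[-1,1]^2$ with $1$-Lipschitz gradient. Finding $s$ with $\operatorname{dist}(0,\nabla\phi(s)+N(s))\le\delta$, with probability $2/3$, requires at least $\delta^{-1/2+o(1)}$ value and gradient queries.

*Proof of the lower bound in Theorem 2.2(ii).* Take a grid in the square with mesh $h$ comparable to $\sqrt\varepsilon$. Choose a smooth partition of unity $(\chi_a)$ indexed by its points, with supports of radius $O(h)$ and $j$th derivatives $O(h^{-j})$ for $j\le2$. Put

$$
\phi_h(s)=\sum_a\chi_a(s)\bigl(\phi(a)+\nabla\phi(a)\cdot(s-a)\bigr).
$$

Taylor's estimate gives $\|\nabla\phi_h-\nabla\phi\|\le Ch$ and $\|\nabla^2\phi_h\|\le C$. A local query of radius $h$ to $\phi_h$ uses $O(1)$ queries to $\phi$.

Some component is not weakly passive, so it has a negative resistor. Use two copies $\xi^1,\xi^2$, with terminal values $s=(\xi^1_\alpha,\xi^2_\alpha)$ and cost

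$$
\bar f=\tfrac12\sum_{j,i}q_i(\xi_i^j)^2+\eta\phi_h(s),
$$

where $\eta>0$ is a small constant. The number $d_0$ of samples is fixed.

By Lemmas 5.1(a) and 4.2, an $\varepsilon$-solution gives $\operatorname{dist}(0,\nabla\phi(s)+N(s))\le C\sqrt\varepsilon$. By Lemma 5.1(b), each proximal query costs $O(\log(1/\varepsilon))$ queries to $\phi$. Hence $\mathcal N_F(d_0,\varepsilon)\ge\varepsilon^{-1/4+o(1)}$. ∎

### 5.3. The exponential regime

The following statement adapts the min–max hardness results of [5, 6] to bilinear coupling and local queries. Appendix A contains the proof.

**Proposition 5.2 (Bilinear min–max hardness).** *For every large $m$, there are $D,\Lambda\le\operatorname{poly}(m)$, a matrix $E\in\mathbb R^{D\times D}$, a quadratic form $\psi$, and a class of smooth functions $\phi$ on $[-1,1]^D$ with the following properties. The norms of $E$, $\nabla^2\psi$, and $\nabla^2\phi$ are at most $\Lambda$. Finding $s,t\in[-1,1]^D$ with*

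$$
\operatorname{dist}\Bigl(0,\bigl(\nabla\phi(s)+E^{\mathsf T}t,\ \nabla\psi(t)-Es\bigr)+N(s,t)\Bigr)\le1/\Lambda \tag{5.1}
$$

*with probability $2/3$ requires $2^{\Omega(m)}$ local queries of radius $1/\Lambda$ to $\phi$.*

*Proof of Theorem 2.2(iii).* Take the data of Lemma 4.3 and put

$$
\gamma_1=\bar z-z_{12}>0,\qquad \gamma_2=z_{21}-\bar z>0 .
$$

Use $D$ copies $\xi^j$ of the first resistor, $D$ copies $\xi'^j$ of the second, and $D$ copies $\zeta^j$ of the gyrator. Write $s_j=\xi^j_\alpha$ and $t_j=\xi'^j_\beta$, and define

$$
\begin{aligned}
\bar f={}&\frac12\sum_j\Bigl(\sum_iq_i(\xi_i^j)^2+\sum_iq_i'(\xi_i'^j)^2+\langle\zeta^j,Q\zeta^j\rangle\Bigr)
+\eta\sum_j\bigl\langle(Es)_ju_1+t_ju_2,\zeta^j\bigr\rangle\\
&+\eta^2\Bigl(\gamma_1\phi(s)+\gamma_2\psi(t)+\frac{z_{11}}2\|Es\|^2+\frac{z_{22}}2\|t\|^2+\bar z\langle t,Es\rangle\Bigr).
\end{aligned}
$$

This cost is separable by player. Indeed, $s$ and $u_1$ belong to $\alpha$, while $t$ and $u_2$ belong to $\beta$, and $\bar z=0$ unless these players coincide.

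The first sum is strongly convex with a fixed modulus. For a sufficiently small $\eta=1/\operatorname{poly}(m)$, Lemma 5.1 therefore applies with $\varphi=\eta^2\gamma_1\phi$. Consider an $\varepsilon$-solution, and let $\bar\varepsilon=C\sqrt{d\varepsilon}$ be the residual bound from that lemma.

For small $\eta$, the point

$$
\zeta_\star^j=-\eta(Q+M_0)^{-1}\bigl((Es)_ju_1+t_ju_2\bigr)
$$

lies in its cube and solves the rows of gyrator $j$ exactly. Strong monotonicity gives $\|\zeta^j-\zeta_\star^j\|\le C\bar\varepsilon$.

The nonterminal resistor rows satisfy the hypothesis of Lemma 4.2. The terms $\Gamma\xi^j$ and $\Gamma'\xi'^j$ are thus $O(\bar\varepsilon)$. Substitute $\zeta_\star^j$ into the terminal rows. Up to normal vectors and errors of size $\operatorname{poly}(m)\bar\varepsilon$, the $s$-rows become

$$
\eta^2\bigl(-z_{11}E^{\mathsf T}Es-z_{12}E^{\mathsf T}t+\gamma_1\nabla\phi+z_{11}E^{\mathsf T}Es+\bar zE^{\mathsf T}t\bigr)
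=\eta^2\gamma_1(\nabla\phi+E^{\mathsf T}t),
$$

and the $t$-rows become

$$
\eta^2\bigl(-z_{21}Es-z_{22}t+\gamma_2\nabla\psi+z_{22}t+\bar zEs\bigr)
=\eta^2\gamma_2(\nabla\psi-Es).
$$

Positive scaling preserves normal cones. Hence the left side of (5.1) is at most $\operatorname{poly}(m)\sqrt{d\varepsilon}$.

Given large $d$, choose $m=\lfloor d^{c'}\rfloor$, with $c'>0$ small enough that the network fits into $d$ samples. For $\varepsilon=d^{-C}$ with $C$ large, every $\varepsilon$-solution satisfies (5.1). Each proximal query costs $O(\log d)$ local queries. Proposition 5.2 gives $\mathcal N_F(d,d^{-C})\ge2^{\Omega(m)}/O(\log d)$, which completes the proof of Theorem 2.2. ∎

**Remark 5.3 (One hidden cost suffices).** The hard instances differ only in the cost of player $\alpha$. The lower bound persists if all other costs are disclosed, and if the algorithm may also query values and subgradients.

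## 6. Application to compositions of subdifferentials

Throughout this section, the factors have domains in products of fixed convex bodies, as in Section 2.1. The problem class contains all such factors with the stated strong convexity moduli. Accuracy refers to the residual of the lifted system.

### 6.1. Two factors

Introduce $y\in\partial f(x)$ in (1.2). Absorb $b$ into $g$, and move the known strongly convex quadratics into the coupling. This gives (1.1) with

$$
F(y,x)=(\mu_Ay+H(x),\ \mu_Bx-y).
$$

**Corollary 6.1 (Exact boundary for two factors).** *Let $H$ be a $C^2$ map acting samplewise, with Lipschitz constants taken on the convex body for $x$, and let $\mu_A,\mu_B\ge0$. Problem (1.2) belongs to*

- *case (i) of Theorem 2.2 if (1.3) holds for some $t\ge0$;*
- *case (ii) if $H(x)=-\gamma x+h_0$ with $h_0$ constant and $\gamma>\mu_A\mu_B$;*
- *case (iii) otherwise.*

*Proof.* Condition (1.3) with $t=0$ says that $H$ is constant. In that case there are two singleton components, both weakly passive.

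Otherwise there is one component. The weight $(1,t)$ works for the shift $\eta$ exactly when

$$
\operatorname{Lip}(H-tI)^2\le4t(\mu_A+\eta)(\mu_B+\eta).
$$

Such values of $t$ remain bounded as $\eta\downarrow0$. Any limit satisfies (1.3), and is positive because $H$ is not constant. Thus weak passivity is equivalent to (1.3).

Reciprocity requires $w_1DH=-w_2I$, so $DH$ must be a constant multiple of the identity. If $DH=\gamma I$ with $\gamma>0$, then (1.3) holds with $t=\gamma$. If $DH=-\gamma I$, the positive weight $(1,\gamma)$ makes the component one-sided reciprocal. In that case (1.3) is solvable exactly when $\gamma\le\mu_A\mu_B$. ∎

**Remark 6.2 (Phase diagram).** Let $H=\ell R_\varphi$, where $R_\varphi$ is the planar rotation through $\varphi\in[0,\pi]$ and $\ell>0$. Optimizing over $t$ turns (1.3) into

$$
\ell\sin^2(\varphi/2)\le\mu_A\mu_B .
$$

Beyond this curve, every phase belongs to case (iii) except $\varphi=\pi$. That phase is the extremal one for the gain certificate in [20, §4.2], yet it is the only phase that stays tractable past the curve. When $\mu_A\mu_B=0$, Corollary 6.1 says that the saddle and potential models are the only tractable nonconstant couplings.

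### 6.2. Longer compositions

The secant condition characterizes diagonal stability of cyclic systems [2]. Here it is also the computational threshold.

**Corollary 6.3 (Secant threshold).** *Let $n\ge3$ and $\gamma\in\mathbb R$. Let $f_i$ be $\mu_i$-strongly convex, with $\mu_i\ge0$, and put $\mu=\prod_i\mu_i$. The problem*

$$
0\in\gamma x+(\partial f_n\circ\dots\circ\partial f_1)(x)-b
$$

*belongs to case (i) if $-\mu\le\gamma\le\mu\sec^n(\pi/n)$, and to case (iii) otherwise.*

*Proof.* The lift has $F_i=\mu_ix_i-x_{i+1}$, where $x_{n+1}=-\gamma x_1$. For $\gamma=0$, all components are weakly passive singletons. For $\gamma\ne0$, there is one component. It is not reciprocal, because its cycle has no reverse arcs.

An active vector satisfies $\langle v_i,v_{i+1}\rangle>\mu_i\|v_i\|^2$ on its support, where $v_{n+1}=-\gamma v_1$. Its support is therefore full. If $\theta_i<\pi/2$ is the angle between $v_i$ and $v_{i+1}$, multiplication gives

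$$
\mu<|\gamma|\prod_i\cos\theta_i .
$$

For $\gamma<0$, this forces $|\gamma|>\mu$. For $\gamma>0$, the angles sum to at least $\pi$, and concavity of $\log\cos$ forces $\gamma\cos^n(\pi/n)>\mu$.

Conversely, suppose that the relevant strict inequality holds. Put $\theta=0$ if $\gamma<0$, and $\theta=\pi/n$ if $\gamma>0$. Choose $\rho_i>\mu_i/\cos\theta$ with product $|\gamma|$. The planar vectors $v_{i+1}=\rho_iR_\theta v_i$ then form an active vector on two samples. Lemma 4.1(a) finishes the proof. ∎

## Conclusions and future work

A $C^2$ samplewise coupling on bounded domains admits a polynomial proximal algorithm for all convex costs exactly when it is a cascade of weakly passive and one-sided reciprocal components. Weak passivity alone decides whether logarithmic dependence on the accuracy is possible. Convergence guarantees of polynomial complexity for any other coupling must use further information about the costs.

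We have not optimized the polynomial exponents. The exponential bound is proved at inverse-polynomial accuracy, and we do not know whether it holds at a fixed accuracy for every coupling in case (iii). Explicit piecewise-quadratic costs pose the corresponding question in the Turing model, where the known results [9, 16] suggest a division into P, CLS, and PPAD.

## Appendix A. Proof of Proposition 5.2

We start from the Brouwer lower bound of [13], in the randomized form of [3]. There are constants $L_0,\varepsilon_0>0$ with the following property. For maps $T:[-1,1]^m\to[-1,1]^m$ that are $L_0$-Lipschitz in $\|\cdot\|_\infty$, finding $x$ with $\|x-Tx\|_\infty\le\varepsilon_0$, with probability $2/3$, requires $2^{\Omega(m)}$ evaluations.

Call $x$ in a cube a *$\delta$-rest point* of a field $V$ if, for every coordinate $b$,

$$
V_b(x)>\delta\ \Rightarrow\ x_b\le-1+\delta,\qquad
V_b(x)<-\delta\ \Rightarrow\ x_b\ge1-\delta .
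$$

This holds whenever $\operatorname{dist}(0,V(x)+N(x))\le\delta$.

### A.1. A smooth, locally determined field

Put $g=(I-T)/2$, extended to $\mathbb R^m$ by projection onto the cube. Then $\|g\|_\infty\le1$, and $g$ is $L_1$-Lipschitz with $L_1=(1+L_0)/2$. Every $\delta$-rest point of $g$ satisfies $\|g(x)\|_\infty\le\delta$.

We average over shifted grids, an idea used in [10]. Set

$$
\epsilon=\min\{\varepsilon_0,1\}/4,\qquad h_0=\epsilon/(2L_1),\qquad R=\lceil2m/\epsilon\rceil .
$$

Choose a smooth $1$-periodic $\chi:\mathbb R\to[0,1]$ that vanishes within $1/(8R)$ of $\mathbb Z$ and equals one at distance at least $1/(4R)$. Its first two derivatives can be taken to be $O(R^2)$.

Let $c_j(x)$ be the center of the cell containing $x$ in the grid with walls $x_b\in h_0(\mathbb Z+j/R)$. Define

$$
\widehat g(x)=\frac1R\sum_{j=1}^{R}\Bigl(\prod_{b=1}^m\chi(x_b/h_0-j/R)\Bigr)g(c_j(x)).
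$$

This field is smooth, satisfies $\|\widehat g\|_\infty\le1$, and has polynomially bounded first and second derivatives.

At each point at most $m$ of the products differ from one. Hence $\|\widehat g-g\|_\infty\le L_1h_0+m/R\le\epsilon$. Every $\epsilon$-rest point of $\widehat g$ is thus a $2\epsilon$-rest point of $g$ and solves the Brouwer problem. On any ball of radius $h_0/(16R)$, at most $R$ values of $T$ determine $\widehat g$.

### A.2. A min–max problem

The use of many copies with graded quadratic penalties is due to Bernasconi and Castiglioni [5].

Fix a polynomial bound $\Lambda_1\ge1$ for $\sum_{a,b}|\partial_a\widehat g_b|$, and put

$$
\tau=\frac{\epsilon}{2\Lambda_1+2},\qquad h=\frac{\tau^2}{4m+2},\qquad \delta=\frac{h}{4Km},
$$

where $K\ge2$ is chosen below. Take smooth functions $\omega:\mathbb R\to[-1,1]$ and $\sigma:\mathbb R\to[0,1]$, with first two derivatives bounded independently of $m$, such that

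$$
\omega=-1\text{ on }(-\infty,4m+1],\qquad \omega=1\text{ on }[4m+2,\infty),
$$

$$
\sigma=1\text{ on }(-\infty,-\epsilon],\qquad \sigma=0\text{ on }[\epsilon,\infty).
$$

The variables are $x^{a,\ell},y^{a,\ell}\in[-1,1]^m$, for $1\le a\le m$ and $|\ell|\le K$. Write $e^{a,\ell}=x^{a,\ell}-y^{a,\ell}$ and define

$$
\rho_a=\sum_\ell\|e^{a,\ell}\|^2,\qquad o_a=\omega(\rho_a),\qquad \sigma_a=\sigma(\widehat g_a(o)),\qquad U_a=\sum_\ell\langle\widehat g(x^{a,\ell}),e^{a,\ell}\rangle,
$$

$$
\mathcal L(x,y)=\sum_a\sigma_aU_a+\frac12\sum_{a,\ell}\ell h\,\|e^{a,\ell}\|^2 .
$$

**Lemma A.1 (Decoding).** *For a suitable $K\le\operatorname{poly}(m)$, at every $\delta$-rest point of $(\nabla_x\mathcal L,-\nabla_y\mathcal L)$, either $o$ or one of the $x^{a,\ell}$ is an $\epsilon$-rest point of $\widehat g$.*

*Proof.* In block $(a,\ell)$, with superscripts suppressed, the two fields are

$$
V^y=\sigma_a\widehat g(x)+c_\ell e,\qquad V^x=V^y+\sigma_aD\widehat g(x)^{\mathsf T}e,
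$$

where

$$
c_\ell=\ell h+\Delta_a,\qquad \Delta_a=2\omega'(\rho_a)\sum_{a'}U_{a'}\,\sigma'(\widehat g_{a'}(o))\,\partial_a\widehat g_{a'}(o).
$$

If $e_b>\delta$, then $x_b>-1+\delta$ and $y_b<1-\delta$. The rest conditions give $V_b^x\le\delta$ and $V_b^y\ge-\delta$, so $|V_b^y|\le\delta+2\sigma_a\Lambda_1$. The case $e_b<-\delta$ is symmetric. Every coordinate therefore satisfies

$$
|e_b|\le\delta\qquad\text{or}\qquad |c_\ell|\,|e_b|\le\delta+\sigma_a(1+2\Lambda_1). \tag{A.1}
$$

For each integer $j\ge0$, at most two indices have $jh\le|c_\ell|<(j+1)h$. Summing (A.1), and using $\|e\|_\infty\le2$ for $j=0$, yields

$$
\sum_\ell\|e^{a,\ell}\|_\infty\le C\Lambda_1h^{-1}\log K .
$$

It follows that $|\Delta_a|\le Cm\Lambda_1^2h^{-1}\log K$. Choose $K\le\operatorname{poly}(m)$ so that this bound is at most $Kh-1$. For every $a$, at least $1/h$ indices then satisfy $|c_\ell|\le1$.

Suppose that no $x^{a,\ell}$ is an $\epsilon$-rest point of $\widehat g$. We verify the two rest conditions for $o$.

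If $\widehat g_a(o)>\epsilon$, then $\sigma_a=0$. All but at most one index have $|c_\ell|\ge h/2$, and (A.1) gives $\|e^{a,\ell}\|_\infty\le2\delta/h$ for these indices. Thus $\rho_a\le4m+1$, and $o_a=-1$.

If $\widehat g_a(o)<-\epsilon$, then $\sigma_a=1$. An index with $|c_\ell|\le1$ and $\|e^{a,\ell}\|_\infty\le\tau$ would give $\|V^x-\widehat g(x^{a,\ell})\|_\infty\le\epsilon/2$. This would make $x^{a,\ell}$ an $\epsilon$-rest point. Hence $\rho_a\ge\tau^2/h=4m+2$, and $o_a=1$. ∎

### A.3. Bilinear coupling and query count

The first two derivatives of $\mathcal L$ are polynomially bounded when all coordinates lie in $[-2,2]$. Fix $B\le\operatorname{poly}(m)$, independent of $T$, with $B\ge2(1+\|\nabla_y\mathcal L\|_\infty)$ there. For $s=(x,z)$ and $t=(y,\lambda)$ in unit cubes, set

$$
\phi(s)=\mathcal L(x,2z),\qquad \psi(t)=B\langle\lambda,y\rangle,\qquad \langle t,Es\rangle=2B\langle\lambda,z\rangle .
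$$

In the order $(x,z,y,\lambda)$, the field in (5.1) is

$$
\bigl(\nabla_x\mathcal L(x,2z),\ \ 2\nabla_y\mathcal L(x,2z)+2B\lambda,\ \ B\lambda,\ \ B(y-2z)\bigr).
$$

Consider a $\delta'$-rest point, with $\delta'\le1/4$. Suppose that $B(y_b-2z_b)<-\delta'$. Then $\lambda_b\ge3/4$, so the $z_b$-field exceeds $\delta'$ and $z_b\le-3/4$. This gives $y_b-2z_b>0$, a contradiction. The opposite sign is symmetric, so $\|y-2z\|_\infty\le\delta'$.

In particular $\|z\|_\infty\le5/8$, and the rest conditions for $z$ give $\|B\lambda+\nabla_y\mathcal L(x,2z)\|_\infty\le\delta'$. Thus $(x,y)$ is a $\operatorname{poly}(m)\delta'$-rest point of $(\nabla_x\mathcal L,-\nabla_y\mathcal L)$.

Choose $\Lambda\le\operatorname{poly}(m)$ sufficiently large and put $\delta'=1/\Lambda$. By Lemma A.1, any solution of (5.1) yields polynomially many candidates, one of which solves the Brouwer problem. They can be computed and tested with polynomially many evaluations of $T$.

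Finally, $\phi$ depends on $\widehat g$ only at the points $x^{a,\ell}$ and $o$, which are Lipschitz functions of $s$ with polynomial constants. By Section A.1, a local query of radius $1/\Lambda$ to $\phi$ costs polynomially many evaluations of $T$. The Brouwer lower bound now proves Proposition 5.2. ∎
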